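# THE COST OF READING FEW WAVELET COEFFICIENTS OF A LOG-PERIODOGRAM

Claude

*Autonomous unpublished manuscript*

*Abstract:* The wavelet coefficients of a log-periodogram have uncorrelated but dependent errors. We ask how many of them an estimator must consult before it can profit from the non-Gaussian likelihood. The setting is Wahba's model of $T$ ordinates with independent log-exponential errors. We show that $o(T)$ linear functionals of the data, even if chosen sequentially, cannot asymptotically beat the minimax risk of Gaussian regression with variance $\pi^2/6$. This holds on Sobolev ellipsoids and on sufficiently smooth Besov bodies with $p\le q$. Any positive fraction of the wavelet coefficients, suitably selected, does beat it. On Sobolev ellipsoids, the best asymptotic efficiency obtainable from $\alpha T$ functionals fixed in advance lies between $6/\pi^2+(1-6/\pi^2)\alpha$ and this number plus $0.024$.

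*Key words and phrases:* Adaptive measurements, Fisher information, log-spectral density, minimax risk, wavelets.

## 1. Introduction

The logarithm of the periodogram turns spectral estimation into regression with additive noise (Wahba (1980)). This makes wavelet shrinkage available, although the noise is far from normal. Moulin (1994) and Gao (1997) adjusted the thresholds to its tails. Pensky, Vidakovic and De Canditiis (2007) built its skewness into a Bayes rule, BAMS-LP. They model each coefficient separately, on the grounds that the transform decorrelates the data.

Uncorrelated coefficients can still predict one another. If $z_1,z_2$ are independent log-periodogram ordinates with a common mean, then
$$\log(e^{z_1}+e^{z_2})=\frac{z_1+z_2}{2}+\log\Big(2\cosh\frac{z_1-z_2}{2}\Big).$$
The average has variance $0.822$, while the left side has variance $0.645$. Thus a fine Haar coefficient that contains no signal removes noise from a coarser one. How many coefficients must be used together before this effect lowers the minimax risk, and how much does each additional fraction of them buy?

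The two extremes have been studied. Wavelet shrinkage under non-Gaussian errors can reproduce its performance under Gaussian errors of equal variance, here $\pi^2/6$ (Neumann and Spokoiny (1995), Averkamp and Houdré (2005)). Likelihood methods replace $\pi^2/6$ by $1$ (Fan and Kreutzberger (1998)), in agreement with the equivalence theorem of Golubev, Nussbaum and Zhou (2010). These results do not say what block rules, tree rules or joint models for many coefficients can achieve. Cai (2008) determined how much pooling is needed for a different purpose, adaptation to unknown smoothness in Gaussian noise.

The closest technical work bounds the Fisher information of a fixed linear image of independent variables. Ball, Barthe and Naor (2003) gave a variational formula for it. Artstein, Ball, Barthe and Naor (2004) and Bubeck and Ganguly (2018) applied the formula to projected coordinatewise vector fields. The last of these papers already shows, under a spectral gap, that $o(T)$ fixed functionals carry no more than Gaussian information about a common mean, to first order.

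We use their variational idea and go further in two ways. First, we allow every functional to depend on the earlier answers. The projection then depends on the noise, and the moment calculations in those papers no longer apply. Second, for log-periodogram noise and fixed functionals, we determine the whole efficiency curve to within $0.024$.

## 2. Model

### 2.1. Likelihood

Let $T=2^J$ and
$$z_\ell=g_\ell+\varepsilon_\ell,\qquad \ell=1,\dots,T,\tag{2.1}$$
where $g$ is the log-spectrum on the frequency grid. The errors are independent with density
$$\mu(x)=ue^{-u},\qquad u=e^{x-\gamma},\tag{2.2}$$
and $\gamma$ is Euler's constant. They have mean $0$, variance $\pi^2/6$ and Fisher information $1$. Like Pensky et al. (2007), we take this model as exact.

Some results need only centered errors, of variance $\sigma^2$, with
$$\mu=e^{-V},\qquad V\in C^2(\mathbb R),\qquad V''>0,\qquad E\,V''(\varepsilon_1)^2<\infty.\tag{2.3}$$
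The centered logarithm of any gamma variable satisfies (2.3).

Let $W$ be the periodic discrete transform of an orthonormal wavelet basis. We assume that $\varphi$ and $\psi$ are bounded and compactly supported, and that $\|\psi(\cdot+h)-\psi\|_2^2\le C|h|$. The Haar basis is allowed.

The rows of $W$ are a constant vector and the vectors $w_{jk}(\ell)=\langle\psi_{jk},\varphi_{J\ell}\rangle$. The rows of level $j$ have zero sum. They are supported on arcs of at most $CT2^{-j}$ indices, spaced $T2^{-j}$ apart. By boundedness and Bessel's inequality,
$$\max_\ell w_{jk}(\ell)^2\le C2^j/T,\qquad \sum_\ell\big(w_{jk}(\ell+1)-w_{jk}(\ell)\big)^2\le C2^j/T.\tag{2.4}$$
The parameter is $\theta=T^{-1/2}Wg$, and the loss is $|\hat\theta-\theta|^2=T^{-1}|\hat g-g|^2$.

### 2.2. Queries

A *scheme of $L$ queries* observes
$$y_i=\langle u_i,z\rangle,\qquad i=1,\dots,L,$$
where $u_i\in\mathbb R^T$ is a Borel function of $y_1,\dots,y_{i-1}$. The answers are exact. Independent randomization is allowed, and any computation may follow. The scheme is *fixed* if the $u_i$ do not depend on the answers. Reading one wavelet coefficient is one query.

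### 2.3. Information in the answers

The score of the full data in direction $a$ is $S_a=\sum_\ell a_\ell V'(\varepsilon_\ell)$. The Fisher information of the answers in that direction is the quadratic form
$$\mathcal I(a)=E\big(E[S_a\mid y]\big)^2 .$$
For a unit vector $a$, the single query $\langle a,z\rangle$ gives $\mathcal I(a)\ge\sigma^{-2}$.

**Theorem 1.** *Assume (2.3). For all $\kappa,\eta>0$ there is $\alpha_0>0$ such that*
$$\mathcal I(a)\le\sigma^{-2}+\eta$$
*for every $T$, every $g$, every scheme of at most $\alpha_0T$ queries, and every unit vector with $\max_\ell a_\ell^2\le\kappa/T$.*

For fixed schemes there is an explicit bound. Put
$$\iota_0(\alpha)=\frac6{\pi^2}+\Big(1-\frac6{\pi^2}\Big)\alpha,\qquad \iota_1(\alpha)=\iota_0(\alpha)+c_*\alpha(1-\alpha),$$
$$c_*=\frac{3\zeta(3)+1}{\zeta(2)^2}-\frac1{\zeta(2)}-1\approx0.0944 .$$
The function $\iota_1$ is concave and increasing on $[0,1]$, and $\iota_1-\iota_0<0.024$.

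**Theorem 2.** *Assume (2.2). If the scheme is fixed and $P$ is the orthogonal projection onto the span of its queries, then for every $a$*
$$\mathcal I(a)\le\sum_\ell a_\ell^2\,\iota_1(P_{\ell\ell}).$$

## 3. Minimax Risk under a Query Budget

The first parameter set is the Besov body
$$\Theta=\Big\{\theta:\ |\theta_0|\le A,\ \big\|\big(2^{j(r+1/2-1/p)}\|\theta_{j\cdot}\|_p\big)_j\big\|_{q}\le A\Big\}.$$
With $\bar p=\min(p,2)$, we assume
$$1\le p<\infty,\quad p\le q\le\infty,\quad r>0,\quad r':=r+\frac12-\frac1{\bar p}>\frac r{2r+1}.\tag{3.1}$$
The last inequality is the condition $r>r^*$ of Pensky et al. (2007).

The second set is the Sobolev ellipsoid
$$\mathcal S=\Big\{g:\ \sum_\nu \max(1,k_\nu)^{2r}\,T^{-1}\langle e_\nu,g\rangle^2\le A^2\Big\},\qquad r>0,$$
where $e_\nu$ is the real orthonormal discrete Fourier basis and $k_\nu$ is the frequency of $e_\nu$.

Let $G_T(v)$ be the minimax risk over $\Theta$, with all levels $j\ge0$ included, when each coordinate is observed with independent $N(0,v/T)$ error. It has order $\rho_T=T^{-2r/(2r+1)}$. The corresponding risk over $\mathcal S$ is asymptotic to $C_{r,A}(v/T)^{2r/(2r+1)}$, where $C_{r,A}$ is the constant of Pinsker (1980). Put $j_0=\lfloor J/(2r+1)\rfloor$.

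### 3.1. Asymptotic results

**Theorem 3.** *Assume (3.1).*

*(i) Let (2.3) hold. Suppose that, for each fixed $m$, the estimates $\hat\theta_{jk}$ with $j\le j_0+m$ can all be computed from one scheme of $o(T)$ queries. Then*
$$\sup_\Theta E|\hat\theta-\theta|^2\ge(1-o(1))\,G_T(\sigma^2).\tag{3.2}$$
*A coordinatewise rule that reads at most $T/\log T$ wavelet coefficients attains this bound.*

*(ii) Let (2.2) hold and $0<\alpha\le1$. There is an estimator that reads a fixed set of at most $\alpha T$ wavelet coefficients and has maximal risk at most $(1+o(1))G_T(1/\iota_0(\alpha))$. Moreover,*
$$\limsup_{T\to\infty} G_T(1/\iota_0(\alpha))/G_T(\pi^2/6)<1 .$$

On $\mathcal S$, define the *efficiency* $\iota_T$ of a class of estimators by writing its minimax risk as $C_{r,A}(T\iota_T)^{-2r/(2r+1)}$.

**Theorem 4.** *Assume (2.2). Let $T/\log T\le L\le T$ and $L/T\to\alpha$. For estimators based on $L$ fixed queries,*
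$$\iota_0(\alpha)\le\liminf\iota_T\le\limsup\iota_T\le\iota_1(\alpha).$$
*In particular, $\iota_T\to1$ if and only if $\alpha=1$. For estimators based on arbitrary schemes of $L$ queries, $\iota_T\to6/\pi^2$ if and only if $\alpha=0$.*

**Corollary 1.** *Assume (2.2) and (3.1). The bound (3.2) holds in each of the following cases.*

*(a) Every coefficient estimate is computed from at most $L_T=o(T^{2r/(2r+1)})$ queries.*

*(b) Every estimate at level $j$ uses only empirical coefficients of levels at most $\max(j,J-m_T)$, where $m_T\to\infty$.*

*The order in (a) is sharp. If $L_T/T^{2r/(2r+1)}\to\infty$, maximal risk at most $(1+o(1))G_T(1)$ is attainable with $L_T$ empirical coefficients per estimate.*

**Corollary 2.** *Assume (2.2) and (3.1), take the Haar basis, and fix an integer $s\ge0$. Consider estimators that use the $s$ finest levels and $L$ further queries, where $T/\log T\le L=o(T)$. Their minimax risk over $\Theta$ is asymptotic to*
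$$G_T(v_s),\qquad v_s=2^s\sum_{i\ge2^s}i^{-2}.$$

**Remark 1.** Corollary 1 covers the coordinatewise BAMS-LP rule with any prior and any mixture weights. It also covers block thresholding and empirical Bayes rules applied within levels. Even the exact joint likelihood of all levels up to $J-m_T$ cannot improve on the Gaussian constant.

**Remark 2.** Theorem 2 is false with $\iota_0$ in place of $\iota_1$. Read the sums over blocks of length $N=1/\alpha$, and let $a$ be the constant unit vector. Let $Y$ be a standardized block sum, with skewness $\gamma_3$ and excess kurtosis $\gamma_4$. Projecting its score on $Y$ and $Y^2-1-\gamma_3Y$ gives
$$\sigma^2\mathcal I(a)\ge1+\gamma_3^2/(2+\gamma_4-\gamma_3^2).$$
Here $\gamma_3^2=4\alpha\zeta(3)^2/\zeta(2)^3$ and $\gamma_4=12\alpha/5$. The resulting bound on $\mathcal I(a)$ has slope $2\zeta(3)^2/\zeta(2)^4\approx0.3947$ at zero. The slope of $\iota_0$ is $0.3921$.

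**Remark 3.** Some regularity of the errors is essential. With uniform errors, the midrange of $T^{2/3}$ observations estimates a common mean with risk $O(T^{-4/3})$.

## 4. Comparisons

Table 4.1 evaluates the formulas above. Its last row corresponds to reading the finest $s=0,1,2,3$ Haar levels. Reading whole levels is less effective than the scheme behind $\iota_0$, which reads every coefficient over a fraction of the frequency axis.

Table 4.1. Information per ordinate when a fraction $\alpha$ is read.

| $\alpha$ | 0 | 1/2 | 3/4 | 7/8 | 1 |
|---|---|---|---|---|---|
| Attained, $\iota_0$ | 0.608 | 0.804 | 0.902 | 0.951 | 1 |
| Bound for fixed queries, $\iota_1$ | 0.608 | 0.828 | 0.920 | 0.961 | 1 |
| Finest Haar levels, $1/v_s$ | 0.608 | 0.775 | 0.881 | 0.939 | |

The exponential tail of (2.2) forces its Poincaré constant to be at least $4$. When $P_{\ell\ell}\equiv1/2$, the bound of Bubeck and Ganguly (2018, Sec. 3.1) is therefore no better than $0.93$. Theorem 2 gives $0.828$.

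## 5. Conclusions

In Wahba's model, over the classes considered, the non-Gaussian likelihood improves the leading minimax risk only when a positive fraction of the coefficients is read. Choosing the coefficients sequentially does not change this. For fixed queries on Sobolev ellipsoids, the gain in efficiency is nearly proportional to the fraction read.

We have not found the exact curve between $\iota_0$ and $\iota_1$, or the gain from sequential choice at a given $\alpha>0$. We also do not treat the error made by replacing a stationary series with (2.1).

## Appendix: Proofs

All lower bounds below are uniform over schemes, so we condition on any randomization. By Gram–Schmidt we may take $u_1,\dots,u_L$ orthonormal, replacing redundant queries by new ones. Complete them measurably to an orthonormal basis, and let $H=H(y)$ be the span of the last $T-L$ vectors.

Once $y_1,\dots,y_{i-1}$ are given, $u_i$ is a fixed unit vector. Repeated use of Fubini's theorem therefore shows that $z\mapsto(\langle u_i,z\rangle)_{i\le T}$ preserves Lebesgue measure. Hence, given $y$, the vector $\varepsilon$ lies on a translate of $H$, which we call the *fiber*. Its density there is proportional to $\exp(-\sum V(\varepsilon_\ell))$. For given $g$, a scheme applied to $z$ is equivalent to a scheme applied to $\varepsilon$. We may thus take $g=0$ when bounding $\mathcal I$.

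Write $E_y$ for conditional expectation, and put
$$D=\operatorname{diag}(V''(\varepsilon_\ell)),\qquad \|x\|_D^2=\langle x,Dx\rangle,\qquad i_\mu=EV'(\varepsilon_1)^2=EV''(\varepsilon_1).$$
For a $C^1$ field $X$ with values in $H$, let $\delta X=\sum_\ell V'(\varepsilon_\ell)X_\ell-\operatorname{div}X$, where $y$ is held fixed in differentiating. The divergence theorem on the fiber, with a cutoff, gives
$$E_y\,\delta X=0\quad\text{whenever $X$ and $\delta X$ are $E_y$-integrable.}\tag{6.1}$$
In one dimension, write $\partial^*\tau=V'\tau-\tau'=-(\mu\tau)'/\mu$.

We need five lemmas. The first is a fiberwise form of the inequality of Ball, Barthe and Naor (2003).

**Lemma 1.** *Given $y$, let $X$ be a $C^2$ field with values in $H$, bounded together with its first two derivatives. For almost every $y$,*
$$(E_yS_a)^2\le E_y\big[S_a^2-\|a\|_D^2+\|a-X\|_D^2+\operatorname{tr}\{(\nabla X)^2\}\big].$$

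**Proof of Lemma 1.** Differentiation gives
$$\delta(S_aX)=S_a\,\delta X-\langle Da,X\rangle,$$
$$\delta\big((\delta X)X+(\nabla X)X\big)=(\delta X)^2-\|X\|_D^2-\operatorname{tr}\{(\nabla X)^2\}.$$
Since $V'^2$ and $V''$ are integrable, (6.1) applies to these two fields and to $X$ for almost every $y$. Now expand the right side of $(E_yS_a)^2\le E_y(S_a-\delta X)^2$. ∎

The next lemma uses mutual information, as do the adaptive sensing bounds of Price and Woodruff (2013) for sparse signals in Gaussian noise.

**Lemma 2.** *Let $\beta$ be bounded and Lipschitz with $E\beta(\varepsilon_1)=0$, and let $\alpha=L/T$. Then*
$$T^{-1}\sum_\ell E\big(E_y\beta(\varepsilon_\ell)\big)^2\le C\alpha\log(e/\alpha),$$
*where $C$ depends only on $\beta$ and $\mu$.*

**Proof of Lemma 2.** Let $\varepsilon'=\varepsilon+\sqrt\alpha Z$, where $Z$ is an independent standard normal vector, and let $h$ denote differential entropy. Convolution does not increase Fisher information, so de Bruijn's identity gives
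$$h(\varepsilon')\le Th(\mu)+Li_\mu/2 .$$

Let $x$ be the last $T-L$ coordinates of $\varepsilon$ in the basis $(u_i)$. Preservation of measure gives $h(x\mid y)=Th(\mu)-h(y)$. Since $|y|\le|\varepsilon|$, we have $h(y)\le\frac L2\log(2\pi e\sigma^2/\alpha)$. Given $y$, the first $L$ coordinates of $\varepsilon'$ are Gaussian and independent of the others. Therefore
$$h(\varepsilon'\mid y)\ge\tfrac L2\log(2\pi e\alpha)+h(x\mid y).$$

The coordinates $\varepsilon'_\ell$ are independent, so the mutual informations satisfy
$$\sum_\ell I(\varepsilon'_\ell;y)\le I(\varepsilon';y)\le L\{i_\mu/2+\log(\sigma/\alpha)\}.$$
Pinsker's inequality gives $\operatorname{Var}E_y\beta(\varepsilon'_\ell)\le2\|\beta\|_\infty^2I(\varepsilon'_\ell;y)$. Finally, $E(\beta(\varepsilon'_\ell)-\beta(\varepsilon_\ell))^2\le C\alpha$. ∎

For the Besov results we use the coordinates $t=\sqrt T\theta$ and put $K=2^{j_0}\asymp T\rho_T$. The constraint on the details reads $\|(\omega_j\mathfrak m_j)_j\|_q\le A$, where
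$$\mathfrak m_j^p=2^{-j}\sum_k|t_{jk}|^p,\qquad \omega_j=2^{j(r+1/2)}T^{-1/2}\asymp2^{(j-j_0)(r+1/2)}.$$
Call a prior *feasible* if its coordinates are independent, identically distributed within levels, and satisfy this constraint with $\mathfrak m_j^p=E|t_{jk}|^p$. Let $B(v)$ be the supremum of the Bayes risks of feasible priors under $N(0,v)$ errors.

We use the following results of Donoho and Johnstone (1998), valid for $p\le q$ and $r'>0$. First, $B(v)\sim TG_T(v)\asymp K$. Second, some coordinatewise rule has maximal Gaussian risk at most $B(v)$ on the details. The scaling coefficient contributes $O(1)$ and is ignored.

Two elementary facts will also be used.

**(F1)** Multiplying $t$ by $\lambda\le1$ multiplies the Gaussian Bayes risk of a prior by at least $\lambda^2$. Also, $B(v')\le(v'/v)B(v)$ for $v'\ge v$. Both statements follow by rescaling.

**(F2)** Let $x=t+e$ with $e\sim N(0,v)$. Projecting an estimate onto $[x-M,x+M]$ increases its risk by at most $4E[e^2;|e|>M]$. The new risk is at most $2(M^2+v)$ for every $t$.

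**Lemma 3.** *Suppose $t_{jk}+e_{jk}$ is observed, and each moment of $e_{jk}$ is bounded uniformly. With suitable thresholds, soft thresholding has total risk at most $CK2^{-cm}$ on the levels $j>j_0+m$, where $c>0$. This holds on $\Theta$ and on average under every feasible prior.*

**Proof of Lemma 3.** At threshold $\lambda\ge1$ the error is at most $\min(|t|,2\lambda)+(|e|-\lambda)_+$. For any $n>2$, the risk on level $j_0+i$ is therefore at most
$$C_nK2^i\big(2^{-i(r+1/2)\bar p}\lambda^2+\lambda^{2-n}\big).$$
We have $(r+1/2)\bar p>1$. Take $\lambda=2^{\eta i}$ with $\eta$ small, and then take $n$ large. ∎

The upper bounds use binning followed by a transformation, in the manner of Brown, Cai and Zhou (2010).

**Lemma 4.** *Assume (2.3) and fix a power of two $N$. Let $\Phi:\mathbb R^N\to\mathbb R$ be nondecreasing in each argument, with $\Phi(x+c\mathbf 1)=\Phi(x)+c$. Suppose $\Phi(\varepsilon_1,\dots,\varepsilon_N)$ has mean $0$ and variance $v/N$. Form $\tilde z$ by replacing all entries in each consecutive block of length $N$ by the value of $\Phi$ on that block.*

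*Under (3.1), a coordinatewise rule applied to the coarsest $T/\log T$ wavelet coefficients of $\tilde z$ has maximal risk at most $(1+o(1))G_T(v)$ on $\Theta$. On $\mathcal S$, Pinsker's linear rule applied to $\tilde z$ has maximal risk at most $(1+o(1))C_{r,A}(v/T)^{2r/(2r+1)}$.*

**Proof of Lemma 4.** Form $\tilde\varepsilon$ from $\varepsilon$ in the same way. Each entry of $\tilde z-g-\tilde\varepsilon$ is bounded by the oscillation of $g$ on its block. Hence
$$T^{-1}|\tilde z-g-\tilde\varepsilon|^2\le N^2T^{-1}\sum_\ell(g_{\ell+1}-g_\ell)^2=o(\rho_T).\tag{6.2}$$
Indeed, on $\mathcal S$ the middle expression is $O(T^{-2\min(r,1)})$. On $\Theta$ we have $\|\theta_{j\cdot}\|_2\le A2^{-jr'}$, so by (2.4) it is at most
$$CT^{-1}\Big(\sum_{j<J}2^{j(1/2-r')}\Big)^2\le CJ^2T^{-\min(1,2r')}.$$
For uniformly Lipschitz rules we may therefore replace $\tilde z$ by $g+\tilde\varepsilon$.

Along any unit vector, $\tilde\varepsilon$ has mean $0$ and variance at most $v$. This proves the statement for $\mathcal S$.

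The wavelet coefficients $e_{jk}$ of $\tilde\varepsilon$ have uniformly bounded moments by Rosenthal's inequality. For $j\le j_0+m$, (2.4) shows that their variances tend to $v$ and that Lindeberg's condition holds. They thus converge to $N(0,v)$ in quadratic Wasserstein distance, uniformly in $j$ and $k$.

On these levels, start with the coordinatewise Gaussian rule for variance $v+\eta$. Project it as in (F2), and then average it over an added $N(0,\eta)$ error. The result has Lipschitz constant at most $1+M/\sqrt\eta$. By Jensen's inequality, its risk under $N(0,v)$ errors is at most $B(v+\eta)+\eta K$ when $M$ is large. Coupling each $e_{jk}$ with a normal variable changes this risk by $o(K)$.

Use Lemma 3 on the higher levels with $2^{j+1}\le T/\log T$. Set the remaining estimates to zero, which adds $O((T/\log T)^{-2r'})=o(\rho_T)$ to the risk for $\theta$. Finish by (F1), letting $\eta\to0$ and $m\to\infty$ slowly. ∎

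**Lemma 5.** *For $v,\eta>0$ there are $m,M,c>0$ and, for all large $T$, product priors with the following properties. Coordinates with $|j-j_0|>m$ vanish. The other coordinates lie in $[-M,M]$, and their laws dominate $c$ times Lebesgue measure there. The Gaussian Bayes risk is at least $(1-\eta)B(v)$. The prior probability of $\Theta$ tends to one.*

**Proof of Lemma 5.** Start with a feasible prior whose Bayes risk is nearly $B(v)$. Deleting the levels below $j_0-m$ costs at most $vK2^{-m}$. By Lemma 3, deleting those above $j_0+m$ costs at most $CK2^{-cm}$.

The remaining coordinates have uniformly bounded $p$th moments. Replace each $t$ by $t\,1(|t|\le M)$. Apply (F2), with radius $M'$, to the Bayes rule of the new prior. This shows that the Bayes risk per coordinate falls by at most
$$4E[e^2;|e|>M']+2(M'^2+v)\Pr(|t|>M),$$
which is small if $M'$ and then $M$ are large.

Next multiply $t$ by a factor slightly below one. Then mix each marginal with a sufficiently small fixed amount of the uniform law on $[-M,M]$. By (F1) and concavity of the Bayes risk, these steps cost an arbitrarily small fraction of $B(v)$. The moment constraint now holds with a fixed margin. Chebyshev's inequality on the $2m+1$ levels gives the last assertion. ∎

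**Proof of Theorem 1.** The functions $\partial^*\tau$, $\tau\in C_c^2$, are dense among the centered functions in $L^2(\mu)$. Indeed, a function orthogonal to all of them has zero distributional derivative. Since $E\tau=E[\varepsilon_1\partial^*\tau]$, we can choose $\tau\in C_c^2$ with $E\tau=1$ and with $\partial^*\tau$ arbitrarily close to $x/\sigma^2$. Integration by parts then shows that
$$\mathcal E:=E[V''\tau^2+\tau'^2]=E(\partial^*\tau)^2$$
is arbitrarily close to $\sigma^{-2}$. Fix such a $\tau$, and put
$$\beta=1-\tau,\qquad b_\ell=a_\ell\beta(\varepsilon_\ell),\qquad \Lambda=\sup\beta'^2/V''<\infty .$$

A scheme may locate coordinates where $V''$ is large, so we project in a metric that depends on its answers. Let $\bar D$ be diagonal with entries $\bar D_\ell=(E_yD_\ell^2)^{1/2}$. Let $Q$ be the projection onto $H$ that is orthogonal for $\|\cdot\|_{\bar D}$, and let $P=\mathrm{Id}-Q$. Then $\Pi=\bar D^{1/2}P\bar D^{-1/2}$ is an ordinary orthogonal projection of rank $L$. All these matrices are constant on each fiber.

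Apply Lemma 1 with $X=Qb$. The matrix $\nabla b$ is diagonal and commutes with $\bar D$. Hence
$$\operatorname{tr}\{(\nabla X)^2\}=\|(\mathrm{Id}-\Pi)\nabla b\,(\mathrm{Id}-\Pi)\|_{HS}^2\le\sum_\ell a_\ell^2\tau'(\varepsilon_\ell)^2 .$$
Also $ES_a^2=E\|a\|_D^2$ and $a-X=(a_\ell\tau(\varepsilon_\ell))_\ell+Pb$. Minkowski's inequality gives
$$\mathcal I(a)^{1/2}\le\mathcal E^{1/2}+\big(E\|Pb\|_D^2\big)^{1/2}.\tag{6.3}$$

Write $Pb=P\bar b+f$, where $\bar b=E_yb$. For the first part,
$$E_y\|P\bar b\|_D^2\le\|P\bar b\|_{\bar D}^2\le\|\bar b\|_{\bar D}^2 .$$
Since $\beta$ is bounded and $E\bar D_\ell^2=EV''(\varepsilon_1)^2$, the Cauchy–Schwarz inequality and Lemma 2 give
$$E\|P\bar b\|_D^2\le C\kappa\sqrt{\alpha\log(e/\alpha)}.\tag{6.4}$$

For the second part we use the inequality of Brascamp and Lieb (1976). For a density $e^{-U}$ with positive definite Hessian, it states that $\operatorname{Var}F\le E\langle\nabla F,(\nabla^2U)^{-1}\nabla F\rangle$. On the fiber, this quadratic form is the supremum of $2\langle\nabla F,x\rangle-\|x\|_D^2$ over $x\in H$. Enlarging $H$ to $\mathbb R^T$ yields
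$$\operatorname{Var}(F\mid y)\le E_y\sum_n(\partial_nF)^2/D_n .$$
Put $s_\ell=\Lambda\sum_nP_{\ell n}^2a_n^2$. Taking $F=f_\ell$ and then $F=f_\ell^2$ gives $E_yf_\ell^2\le s_\ell$ and $E_yf_\ell^4\le5s_\ell^2$. Since $\bar D_\ell P_{\ell n}^2=\Pi_{\ell n}^2\bar D_n$,
$$E_y\|f\|_D^2\le\sqrt5\sum_\ell\bar D_\ell s_\ell=\sqrt5\,\Lambda\sum_n\Pi_{nn}\bar D_na_n^2\le\frac{\sqrt5\,\Lambda\kappa}{T}\Big(L\sum_n\bar D_n^2\Big)^{1/2}.$$
The expectation is at most $C\kappa\sqrt\alpha$. Together with (6.4), this makes the last term of (6.3) tend to zero with $\alpha$, with the stated uniformity. ∎

**Proof of Theorem 2.** Here $V'=u-1$. Let
$$\tau(x)=\int_0^\infty e^{-tu}\log(1+1/t)\,dt=u^{-1}\Big(\log u+\gamma+e^u\int_u^\infty\frac{e^{-t}}t\,dt\Big).$$
Differentiation gives $(\mu\tau)'=-x\mu$. Thus $\partial^*\tau=x$, and $E[\tau\phi']=E[\varepsilon_1\phi]$. The choices $\phi=x$, $u$ and $e^{-tu}$ give
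$$E\tau=\sigma^2,\qquad E[\tau u]=1,\qquad E[\tau ue^{-tu}]=\frac{\log(1+t)}{t(1+t)} .$$
The primitive of $\log(1+1/t)$ that vanishes at zero is $\log(1+t)+t\log(1+1/t)$. Tonelli's theorem and the substitution $x=1/(1+t)$ give
$$
\begin{aligned}
E\tau^2&=\int_0^\infty\{\log(1+t)+t\log(1+1/t)\}\frac{\log(1+t)}{t(1+t)}\,dt\\
&=\int_0^1\frac{\log^2x}{1-x}\,dx+\int_0^1\frac{\log x\,\log(1-x)}x\,dx=3\zeta(3).
\end{aligned}
$$

Put $\beta=1-\tau/\sigma^2$, $\chi=\partial^*\beta=V'-x/\sigma^2$ and $c_1=1-\sigma^{-2}$. Then
$$E\beta=E[\varepsilon_1\chi]=0,\qquad E\chi^2=E[V'\beta]=c_1,\qquad E\beta^2=3\zeta(3)/\sigma^4-1 .$$
For $X=(\mathrm{Id}-P)(a_\ell\beta(\varepsilon_\ell))_\ell$ we obtain
$$S_a-\delta X=\sum_\ell a_\ell\Big(\frac{\varepsilon_\ell}{\sigma^2}+P_{\ell\ell}\chi(\varepsilon_\ell)\Big)+\sum_{\ell\ne n}P_{\ell n}a_nV'(\varepsilon_\ell)\beta(\varepsilon_n).$$
The two sums are orthogonal in $L^2$. By (6.1),
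$$\mathcal I(a)\le E(S_a-\delta X)^2=\sum_\ell a_\ell^2(\sigma^{-2}+c_1P_{\ell\ell}^2)+\sum_{\ell\ne n}P_{\ell n}^2\big(a_n^2E\beta^2+a_\ell a_nc_1^2\big).$$
Now use $2a_\ell a_n\le a_\ell^2+a_n^2$, $\sum_{\ell\ne n}P_{\ell n}^2=P_{nn}(1-P_{nn})$ for each $n$, and $E\beta^2+c_1^2=c_1+c_*$. ∎

**Proof of Theorem 3.** *(i)* Attainment is Lemma 4 with $N=1$.

For the lower bound, take the prior of Lemma 5 with $v=\sigma^2$. Count the loss only on the levels $|j-j_0|\le m$, and project the estimates onto $[-M,M]$. This loss is $O(K)$, so the maximal risk over $\Theta$ is at least the Bayes risk minus $o(K)$. Add the $O(K)=o(T)$ coefficients $d_{jk}=\langle w_{jk},z\rangle$ of these levels to the queries.

Put
$$R_{jk}=E_yS_{w_{jk}}-(d_{jk}-t_{jk})/\sigma^2 .$$
For a unit vector $w$ we have $E[S_w\langle w,\varepsilon\rangle]=1$. Therefore $ER_{jk}^2=\mathcal I(w_{jk})-\sigma^{-2}$. By (2.4) and the bounded overlap of supports, every vector $a=2^{-j/2}\sum_k\pm w_{jk}$ satisfies the hypothesis of Theorem 1 with a fixed $\kappa$. Averaging the quadratic form $\mathcal I$ over the signs gives
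$$2^{-j}\sum_kER_{jk}^2\to0\quad\text{uniformly in }g.\tag{6.5}$$

Fix one coordinate $t=t_{jk}$, with prior $\pi$, and reveal all the others. Let $p_t$ be the density of $y$, and drop the indices $j,k$. By Fubini's theorem, $t\mapsto p_t(y)$ is absolutely continuous for almost every $y$, with derivative $p_t\{(d-t)/\sigma^2+R_t\}$. With $\lambda_t(d)=\exp\{(td-t^2/2)/\sigma^2\}$, this says
$$\partial_t(p_t/\lambda_t)=R_tp_t/\lambda_t .$$
For fixed $M'$ and $|t|\le M$, it follows that
$$\int_{|d|\le M'}|p_t-\lambda_tp_0|\,dy\le C\int_{-M}^ME_s|R_s|\,ds .$$
The conditional Bayes risk of this coordinate is therefore at least
$$E_0\Big[1(|d|\le M')\min_x\int(x-t)^2\lambda_t(d)\,\pi(dt)\Big]-C\int_{-M}^ME_s|R_s|\,ds.\tag{6.6}$$

Since $\pi$ dominates a multiple of Lebesgue measure, (6.5) shows that the last term tends to zero after averaging over $k$ and the revealed coordinates.

At $t=0$, the variable $d$ converges in law to $N(0,\sigma^2)$ uniformly in $j,k$, by (2.4). The minimum in (6.6) is bounded and Lipschitz on $|d|\le M'$, uniformly in $\pi$. Hence the first term is at least the Gaussian Bayes risk of $\pi$ minus
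$$4M^2\Pr\{|N(0,\sigma^2)|>M'-M\}+o(1).$$
Sum over the coordinates. Letting $T\to\infty$, then $M'\to\infty$, and then $\eta\to0$ proves (3.2).

*(ii)* Take $0<\alpha'<\alpha$, a large $N$, and $n=\lfloor\alpha'N\rfloor$. On each block form two statistics. The first is $\log\sum e^{z_\ell}$ over the first $n$ entries, centered so as to be unbiased when $g$ is constant. Its noise is log-gamma, with variance $\sum_{i\ge n}i^{-2}\le1/(n-1)$. The second is the mean of the other $N-n$ entries. Let $\Phi$ be their average with inverse-variance weights. Lemma 4 applies with
$$1/v\ge\{n-1+(N-n)/\sigma^2\}/N\longrightarrow\iota_0(\alpha')\qquad(N\to\infty).$$

Read the scaling coefficient and every coefficient whose supporting arc meets the first part of some block. These determine the entries of the first parts. They also determine the sums over the second parts, because every unread row has zero sum and lies inside one second part.

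An arc of length $n$ meets at most $n2^j/T+C$ supporting arcs of level $j$. Use this count on the finest $\log_2N$ levels, and count all $T/N$ coarser coefficients. The total is at most $T(\alpha'+CN^{-1}\log N)$, which is below $\alpha T$ for large $N$. Let $N\to\infty$ and $\alpha'\uparrow\alpha$ slowly, and use (F1).

For the strict inequality, let $v'<v$ and take a feasible prior that is nearly least favorable for $v'$. Replace its marginals on level $j_0-m$ by a fixed normal law whose Bayes risk at variance $v$ exceeds $(v+v')/2$. The Bayes risk at variance $v$ is now at least $B(v')+cK2^{-m}$.

If $q<\infty$, multiplying $t$ by $1-C2^{-m(r+1/2)q}$ restores feasibility. If $q=\infty$, no change is needed for large $m$. Since $(r+1/2)q>1$, (F1) with a large fixed $m$ gives $B(v)\ge B(v')+c'K$, where $c'>0$. ∎

**Proof of Theorem 4.** For $\alpha>0$, Lemma 4 and the scheme just constructed give $\liminf\iota_T\ge\iota_0(\alpha)$. For $\alpha=0$, Pinsker's rule needs only $O(T^{1/(2r+1)})$ Fourier coefficients.

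Let $e,e'$ be the cosine and sine vectors of a frequency in $(0,T/2)$. Then $e_\ell^2+e_\ell'^2=2/T$. For fixed queries, Theorem 2 and concavity give
$$\mathcal I(e)+\mathcal I(e')\le2\iota_1(L/T),$$
and these informations do not depend on $g$. For arbitrary schemes with $\alpha=0$, Theorem 1 bounds each of them by $6/\pi^2+o(1)$, uniformly in $g$. In either case put $v=1/\iota_1(\alpha)$.

Pinsker's risk for variance $v$ is asymptotic to $\sum_\nu(T/v+s_\nu^{-2})^{-1}$, summed over $1\le k_\nu<k^*$. Here
$$s_\nu^2=(v/T)\{(k^*/k_\nu)^r-1\},$$
and $k^*\asymp T^{1/(2r+1)}$ is determined by $\sum k_\nu^{2r}s_\nu^2=A^2$.

For $\eta k^*\le k_\nu<k^*$, give $T^{-1/2}\langle e_\nu,g\rangle$ the law of $(1-\eta)s_\nu\xi_\nu$. Set the other coordinates to zero. The $\xi_\nu$ are independent and centered, with variance $1$ and a smooth compactly supported density of Fisher information at most $1+\eta$. Chebyshev's inequality shows that the prior probability of $\mathcal S$ tends to one. After the estimates are projected onto the support of the prior, the loss is $O(\rho_T)$. The maximal risk is thus at least the Bayes risk minus $o(\rho_T)$.

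The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk of a coordinate below by the reciprocal of its expected information plus the information of its prior. Apply it to each coordinate, and use convexity within each cosine–sine pair. The Bayes risk is at least
$$\sum_{\eta k^*\le k_\nu<k^*}\Big(\frac{T(1+o(1))}v+\frac{1+\eta}{(1-\eta)^2s_\nu^2}\Big)^{-1}.$$
The omitted frequencies account for $O(\eta\rho_T)$ of Pinsker's risk. Letting $\eta\to0$ gives $\limsup\iota_T\le\iota_1(\alpha)$. The two equivalences follow because $\iota_1(\alpha)<1$ for $\alpha<1$, and $\iota_0(\alpha)>6/\pi^2$ for $\alpha>0$. ∎

**Proof of Corollary 1.** The levels up to $j_0+m$ need $O(KL_T)$ queries in case (a), and $O(K+T2^{-m_T})$ in case (b). Both counts are $o(T)$.

For sharpness, let $\Phi$ be the centered value of $\log\sum e^{z_\ell}$ over a whole block, so that $v\le N/(N-1)$. Use the rule of Lemma 4 on the levels $j\ge j_0-m$. Use the empirical coefficients of $z$ on the coarser levels, at a cost $O(2^{-m}\rho_T)$. Each estimate of the first kind depends on $z$ along an arc of length $O(2^mT/K+N)$, hence on $O(2^mT/K+N+J)$ empirical coefficients. Let $m,N\to\infty$ slowly. ∎

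**Proof of Corollary 2.** Take the same $\Phi$ with $N=2^s$, so that $v=v_s$. The vector $\tilde z-z$ depends only on differences within blocks, which are equivalent to the $s$ finest Haar levels. Each coarse coefficient of $\tilde z$ therefore costs one further query, and Lemma 4 gives the upper bound.

For the lower bound, let $\theta$ vanish on the $s$ finest levels. A sum of independent standard exponential variables is independent of their ratios. Hence the differences within blocks are ancillary and independent of the block values of $\Phi$. These values follow (2.1) with sample size $T/N$ and log-gamma errors of variance $v_s/N$. Given the differences, every linear functional of $z$ is an affine functional of the block values. Theorem 3(i) now gives the lower bound $(1-o(1))G_{T/N}(v_s/N)=(1-o(1))G_T(v_s)$. ∎
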